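# Near-Optimal Oracle Complexity of Convex Strongly-Concave Minimax Problems with Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex, $\mu$-strongly-concave minimax problems in which both players face smooth convex constraints satisfying Slater's condition. To find an $\varepsilon$-KKT point, the method of Xu and Ying uses $\tilde{\mathcal O}(\varepsilon^{-1})$ primal and $\tilde{\mathcal O}(\mu^{-1/2}\varepsilon^{-1})$ dual calls to gradient, Jacobian and proximal oracles. We reduce these counts to $\tilde{\mathcal O}((\mu\varepsilon)^{-1/2}+\min\{q,\varepsilon^{-2/3}\})$ and $\tilde{\mathcal O}((\mu\varepsilon)^{-1/2})$, where $q$ is the number of primal constraints. Both are optimal for deterministic methods up to logarithmic factors. For fixed $\mu$, the total complexity is therefore $\tilde\Theta(\varepsilon^{-1/2})$ with a bounded number of constraints, and never more than $\tilde{\mathcal O}(\varepsilon^{-2/3})$. The main tool is a splitting step whose multiplier is a log-concave density. It makes the costs of acceleration and of cutting planes add rather than multiply.

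## 1 Introduction

Constraints that are easy to evaluate but hard to project onto are common in robust and fair learning. Dualizing them gives a larger minimax problem, to which general first-order methods apply. The new multipliers carry no curvature, however, so this reduction loses the speed-up that strong concavity gives in the unconstrained case. We determine how much of that loss is necessary for

$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ S(x,y):=F(x,y)-h(y)+g(x),\quad\text{s.t.}\quad c(x)\le0,\quad p(y)\le0. \tag{1.1}
$$

Here $F$ is smooth and convex-concave, and $g,h$ are convex with compact domains. The maps $c:\mathbb R^n\to\mathbb R^q$ and $p:\mathbb R^m\to\mathbb R^r$ have smooth convex components.

### 1.1 Motivating Applications

Xu and Ying [1] describe two applications of (1.1). The first is AUC maximization with fairness constraints. It is strongly concave in the maximizing variable, and each protected attribute contributes two constraints, so the dependence on $q$ matters when many groups are protected. The second is robust portfolio selection, which is linear in the uncertain returns and belongs to the merely concave case.

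### 1.2 Related Work

#### 1.2.1 Minimax Problem

The closest work is [1]. Its main result, Theorem 3.8, gives $\tilde{\mathcal O}(\varepsilon^{-1})$ primal and $\tilde{\mathcal O}(\mu^{-1/2}\varepsilon^{-1})$ dual calls for an $\varepsilon$-KKT point. Without strong concavity, its dual count is $\tilde{\mathcal O}(\varepsilon^{-3/2})$.

Methods for monotone problems also apply. Lu and Mei [2] find approximate KKT points of conically constrained saddle problems in $\mathcal O(\varepsilon^{-1}\log\varepsilon^{-1})$ operations. For gap criteria, Boob, Deng and Khalafi [3] obtain $\mathcal O(\varepsilon^{-1})$. Wu, Luo and Ouyang [4] lower the Jacobian count to $\mathcal O(\varepsilon^{-1/2})$, with $\mathcal O(\varepsilon^{-1})$ operator calls. Without functional constraints, the order $\tilde{\mathcal O}((\mu\varepsilon)^{-1/2})$ follows from [5, 6, 7]. We know of no earlier bound below order $\varepsilon^{-1}$ on the total number of calls for (1.1).

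#### 1.2.2 Minimization Problem with Functional Constraints

Xu [8] obtains $\tilde{\mathcal O}(\varepsilon^{-1/2})$ for $q=\mathcal O(1)$ by nesting an accelerated method inside a cutting-plane method, which multiplies their costs. Zhang and Lan [9] linearize the constraints and use $\mathcal O(\varepsilon^{-1/2})$ gradients and Jacobians, with $\mathcal O(\varepsilon^{-1})$ proximal steps.

The $\Omega(\varepsilon^{-1})$ bound of Ouyang and Xu [10] is cited in [1] as evidence of near-optimality. It counts matrix-vector products for equality-constrained instances, and so does not cover full Jacobians under Slater's condition.

The exponent $2/3$ is known for the matrix-vector complexity of games on a simplex [11, 12], and our second lower bound uses the same geometry. The small width of the $\ell_1$ ball is exploited for black-box convex minimization in [13, 14], through Steiner points.

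### 1.3 Contributions

For $\varepsilon\le\mu\le1$, we show that the optimal numbers of primal and dual calls are

$$
K_x=\tilde\Theta\Big(\frac1{\sqrt{\mu\varepsilon}}+\min\{q,\varepsilon^{-2/3}\}\Big),\qquad K_y=\tilde\Theta\Big(\frac1{\sqrt{\mu\varepsilon}}\Big). \tag{1.2}
$$

*First*, we construct a splitting step that satisfies a three-point inequality and charges its own oracle cost to a relative entropy (Theorem 3.5). Information about the multiplier is thus reused across all subproblems of an accelerated method.

*Second*, we use this step to attain both bounds in (1.2) in one run (Theorem 3.7). Only the proximal oracle of $g$ incurs the term $\min\{q,\varepsilon^{-2/3}\}$, and the output satisfies $c(x)\le0$ exactly.

*Third*, we prove matching lower bounds for deterministic methods (Theorem 3.9). Under the convention of [1], where $\max\|c(x)\|$ and the Slater margin are constants, $q$ is bounded and both counts are $\tilde\Theta((\mu\varepsilon)^{-1/2})$.

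These are oracle bounds. Between calls, the method minimizes explicit functions and integrates explicit log-concave densities, and we do not bound that arithmetic work. Unlike the method of [1], it needs an upper bound on all problem constants, and it reads the value of $g$ at proximal outputs. A variant without integrals or values of $g$ retains every bound except that on proximal calls to $g$ (Remark 1).

### 1.4 Notations and Definitions

Unmarked norms are Euclidean or spectral. $J_c$ and $J_p$ are Jacobians, $N_U$ is a normal cone, and $\mathrm{KL}$ is relative entropy.

A *primal call* evaluates $\nabla_xF$, or $(c,J_c)$, or $\mathrm{prox}_{\alpha g}$ for some $\alpha>0$ together with the value of $g$ at the result. A *dual call* evaluates $\nabla_yF$, or $(p,J_p)$, or $\mathrm{prox}_{\alpha h}$. We use the solution concepts of [1].

**Definition 1.1.** A pair $(x,y)$ is an *$\varepsilon$-KKT point* if, for some $z\ge0$ and $u\ge0$, each of the following is at most $\varepsilon$:

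$$
\begin{aligned}
&\mathrm{dist}\big(0,\nabla_xF(x,y)+\partial g(x)+J_c(x)^\top z\big),&&\|[c(x)]_+\|,&&\textstyle\sum_i|z_ic_i(x)|,\\
&\mathrm{dist}\big(0,\nabla_yF(x,y)-\partial h(y)-J_p(y)^\top u\big),&&\|[p(y)]_+\|,&&\textstyle\sum_i|u_ip_i(y)|.
\end{aligned}
$$

**Definition 1.2.** Let $\zeta(x)=\max\{S(x,y):p(y)\le0\}$ and $\zeta^*=\min\{\zeta(x):c(x)\le0\}$. A point $x$ is *primal $\varepsilon$-optimal* if $|\zeta(x)-\zeta^*|\le\varepsilon$ and $\|[c(x)]_+\|\le\varepsilon$.

## 2 Technical Assumptions and Proposed Algorithm

The following assumptions are implied by those of [1].

**Assumption 1.**

1. $F$ is convex-concave on $\mathbb R^n\times\mathbb R^m$, and $\nabla F$ is $L_F$-Lipschitz.
2. $g$ and $h$ are proper, closed and convex. Their domains are compact, and they are bounded on them.
3. All $c_i$ and $p_i$ are convex. Each $\nabla c_i$ is $L_c$-Lipschitz, and $J_p$ is $L_p$-Lipschitz.

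**Assumption 2 (Slater's condition).** There are $x_{\rm feas}\in\mathrm{dom}\,g$ and $y_{\rm feas}\in\mathrm{dom}\,h$ with $c_i(x_{\rm feas})\le-c_{\rm feas}<0$ and $p_i(y_{\rm feas})\le-p_{\rm feas}<0$ for all $i$.

**Assumption 3 (Strong concavity).** $F(x,\cdot)$ is $\mu$-strongly concave for every $x\in\mathrm{dom}\,g$.

Let $\Lambda\ge1$ be a known upper bound on:

- $L_F$, $L_c$, $L_p$, $1/c_{\rm feas}$ and $1/p_{\rm feas}$;
- the diameters of the two domains, and the oscillation of $S$ on their product;
- each $\|\nabla c_i\|$ on $\mathrm{dom}\,g$, and $\|J_p\|$ on $\mathrm{dom}\,h$.

Constants in $\mathcal O(\cdot)$ depend only on $\Lambda$. The notation $\tilde{\mathcal O}(\cdot)$ also hides powers of $\mathfrak l:=\log(3q/\varepsilon)$. Until Section 3.2, Assumptions 1–3 hold and $0<\varepsilon\le\mu\le1$.

### 2.1 Proposed Algorithmic Framework

As in [1], the multiplier $u$ of $p$ joins the minimizing variable. We write $v=(x,u)$ and denote its first block by $x_v$. The constraints $c$ are handled by entropic smoothing [15]. Set

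$$
R=6\Lambda^2,\quad L=10\Lambda^3,\quad\lambda=\frac{\varepsilon}{4R^2},\quad\beta=\frac{R\log(q+1)}\varepsilon,\quad L'=2L+4\Lambda^4R\beta,
$$

$$
H(\eta)=\frac R\beta\log\Big(1+\sum_{i=1}^qe^{\beta\eta_i}\Big).
$$

Then $\nabla H>0$, $\|\nabla H\|_1<R$, and $\nabla H$ is $R\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$.

Fix $x^0\in\mathrm{dom}\,g$ and $y^0\in\mathrm{dom}\,h$, and define

$$
v^0=(x^0,0),\qquad U=\{u\ge0:\|u\|\le R\},\qquad V=\{x:\|x-x^0\|\le\Lambda\}\times U.
$$

On $V$ we have $\|\nabla c_i\|\le2\Lambda^2$. Let $\mathcal B=\partial g\times N_U\times\partial h$ and

$$
\mathcal G(v,y)=\big(\nabla_xF(x,y)+J_c(x)^\top\nabla H(c(x)),\ -p(y),\ -\nabla_yF(x,y)+J_p(y)^\top u\big).
$$

The map $\mathcal G_\lambda(v,y)=\mathcal G(v,y)+(\lambda(v-v^0),0)$ is $L'$-Lipschitz on $V\times\mathrm{dom}\,h$.

Our iterates may leave $\mathrm{dom}\,g$, where Assumption 3 gives nothing. We therefore use an outer proximal point loop in $y$. For a center $y^\circ\in\mathrm{dom}\,h$, put

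$$
\begin{aligned}
Q(v,y)&=F(x,y)-\langle u,p(y)\rangle+\tfrac\lambda2\|v-v^0\|^2-\tfrac\mu2\|y-y^\circ\|^2,\\
\Psi(v,y)&=Q(v,y)-h(y)+H(c(x)),\qquad\phi(v)=\max_y\Psi(v,y).
\end{aligned}
$$

On $\mathbb R^n\times U\times\mathrm{dom}\,h$, the gradient $\nabla Q$ is $L$-Lipschitz and $Q$ is $\mu$-strongly concave in $y$. Hence the maximizer $y(v)$ is unique and $(L/\mu)$-Lipschitz.

Let $\mathrm{Ascent}(v,\Delta)$ denote $\lceil(L/\mu)\log(2+\Lambda^2/\Delta)\rceil$ proximal gradient steps of size $1/L$ for this maximization, started at $y^0$. Each step multiplies the squared distance to $y(v)$ by at most $1-\mu/L$ [16, Theorem 10.29]. The output $y$ therefore satisfies $\|y-y(v)\|^2\le\Delta$.

> **Algorithm 1 (Main method).** Set $\Delta_0=\Lambda^2(2+L^2/\mu+L')$ and $\delta=\lambda^{3/2}/(3L')$.
>
> 1. For $t=1,\dots,\bar t:=1+\lceil\log_2(\Lambda/\delta)\rceil$:
>    - Set $y^\circ=y^{t-1}$, $v=v^0$ and $\Delta=\Delta_0$.
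>    - While $\Delta>\lambda^3\delta^2/(9L^2)$, set $v\leftarrow\mathrm{Stage}(v,\Delta)$ and $\Delta\leftarrow\Delta/2$.
>    - Set $v^t=v$ and $y^t=\mathrm{Ascent}(v,\Delta)$.
> 2. With $X=(v^{\bar t},y^{\bar t})$, return $X^+=(I+\mathcal B/L')^{-1}(X-\mathcal G_\lambda(X)/L')$.

A stage combines an accelerated outer loop with sliding [9, 17] and strongly monotone extragradient steps in $y$ [18]. Given $\Delta$, let $N=\lceil7\sqrt{\mu/\lambda}\rceil$, and let $T$ be the least integer with

$$
(1+\mu/L)^{T-1}\ge2+24NL\Lambda^2/\Delta.
$$

Choose weights $\omega_j\propto(1+\mu/L)^j$, $1\le j\le T$, with sum one. They satisfy

$$
\omega_j\le2\mu/L,\qquad\omega_1\le\Delta/(24NL\Lambda^2). \tag{2.1}
$$

The remaining parameters are

$$
\begin{gathered}
b=12+\Big\lceil\min\Big\{\frac q{NT},\Big(\frac{24\beta\mu\log(2q)}{NT}\Big)^{1/3}\Big\}\Big\rceil,\qquad\rho=\frac{6\mu}N,\qquad\tau=\frac\Delta{12Tb\kappa},\\
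s^2=\frac{\tau L^2b^2}{2\mu N},\qquad r_K=2\Lambda^2\sqrt{2R\beta\Delta},\qquad\sigma^2=s^2+r_K^2.
\end{gathered} \tag{2.2}
$$

Here $\kappa$ is the least positive integer with $\kappa\ge1+\log(1+2\Lambda\sigma/\tau+r_K/s)$. For every $\Delta$ used in Algorithm 1, the right side is $\mathcal O(\mathfrak l+\log\kappa)$. Thus $\kappa$ exists and is $\mathcal O(\mathfrak l)$. Let $\varphi$ be the density of $\mathcal N(0,s^2I_n)$.

> **Algorithm 2: $\mathrm{Stage}(\bar v^0,\Delta)$.**
>
> 1. With $\bar x=x_{\bar v^0}$ and $\bar y=\mathrm{Ascent}(\bar v^0,\Delta)$, set
> $$w^0=\nabla_xQ(\bar v^0,\bar y)+J_c(\bar x)^\top\nabla H(c(\bar x)),\qquad\mathcal K=\{J_c(\bar x)^\top\eta:\|\eta\|_1\le\sqrt{2R\beta\Delta}\}.$$
> 2. Set $\hat v=\bar v^0$. Initialize the state $(\hat\xi,\pi)=(\bar x,\pi_0)$, where $\pi_0$ is the probability density
> $$\pi_0(w)\propto\max_{\chi\in\mathcal K}\ \varphi(w-w^0-\chi)\,e^{-\|\chi\|^2/(2r_K^2)}.$$
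> 3. For $k=1,\dots,3N$, set $\alpha=1/(N+k)$, $\mathcal Av=(1-\alpha)\bar v^{k-1}+\alpha v$ and $\hat y=y^0$. Perform (a)–(d) for $j=1,\dots,T$, and then set $\bar v^k=\sum_j\omega_j\mathcal Av_j$.
>    - (a) Set $\underline v=\mathcal A\hat v$, $\underline x=x_{\underline v}$ and $y_j=\mathrm{prox}_{h/L}(\hat y+\nabla_yQ(\underline v,\hat y)/L)$.
>    - (b) Form $\psi_j(v)=\langle\nabla_vQ(\underline v,y_j),v\rangle+\alpha^{-1}H\big(c(\underline x)+\alpha J_c(\underline x)(x_v-x_{\hat v})\big)$.
>    - (c) Call $\mathrm{Split}(\omega,\ell)$ $b$ times, with $\omega=\omega_j/b$ and $\ell=(\omega_j\psi_j+\frac\rho2\|\cdot-\hat v\|^2)/b$. Let $v_j$ be the average of the first outputs. Then replace $\hat v$ by the average of the second outputs.
>    - (d) Replace $\hat y$ by the minimizer of $h(y)-\langle\nabla_yQ(\mathcal Av_j,y_j),y\rangle+\frac\mu2\|y-y_j\|^2+\frac L2\|y-\hat y\|^2$.
> 4. Return $\bar v^{3N}$.

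Within a stage, only Split accesses $g$, and its state $(\hat\xi,\pi)$ persists between calls. It gives $g$ its own copy $\xi$ of $x$, with a multiplier $w$ for the equation $\xi=x_v$:

$$
\Phi(\xi,v;w)=\omega g(\xi)+\tfrac\rho2\|\xi-\hat\xi\|^2+\ell(v)+\omega\langle w,\xi-x_v\rangle,\qquad d(w)=\min_{\xi,\ v\in V}\Phi(\xi,v;w).
$$

Denote the minimizers by $\xi(w)$ and $v(w)$. Since $\ell$ is explicit, one proximal call yields $\xi(w)$, $v(w)$ and $d(w)$.

> **Algorithm 3: $\mathrm{Split}(\omega,\ell)$.** Let $w_1$ be the mean of $\pi$. For $i=1,2,\dots$:
>
> 1. Compute $\xi_i=\xi(w_i)$, and define
> $$M_i(v,w)=\frac1\tau\Big[\min_{l\le i}\Phi(\xi_l,v;w)-\max_{l\le i}d(w_l)\Big].$$
> 2. Let $(a_i,v^{(i)})$ attain
> $$Z_i=\min_{0<a\le1,\ v\in V}\ \frac1a\int e^{aM_i(v,w)}\pi(w)\,dw.$$
> Let $\pi^{(i)}$ be the probability density proportional to $e^{a_iM_i(v^{(i)},\cdot)}\pi$.
> 3. If $a_i<1$, let $w_{i+1}$ be the mean of $\pi^{(i)}$ and continue.
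> 4. If $a_i=1$, choose $l\le i$ maximizing $d(w_l)$. Update the state to $(\xi_l,\pi^{(i)})$ and return $(v^{(i)},v(w_l))$.

## 3 Complexity Analysis

We first treat the strongly concave case, including its lower bounds, and then remove Assumption 3.

### 3.1 Convex Strongly-Concave Case

Fix $y^\circ$. Let $v^*=(x^*,u^*)\in V$ minimize $\phi(v)+g(x_v)$ over $\mathbb R^n\times U$. By Danskin's theorem $\phi$ is differentiable. Set

$$
w^*=\nabla_x\phi(v^*),\qquad E(v)=\phi(v)-\phi(v^*)-\langle w^*,x_v-x^*\rangle.
$$

The optimality conditions and the strong convexity of $\phi$ give

$$
-w^*\in\partial g(x^*),\qquad E(v)\ge\tfrac\lambda2\|v-v^*\|^2\quad\text{on }\mathbb R^n\times U. \tag{3.1}
$$

Within a stage, let $\nu=\mathcal N(w^*,s^2I)$. This measure appears only in the analysis.

#### 3.1.1 Preliminary Lemmas

We use three published facts.

- **(F1)** Under a log-concave probability density, every closed halfspace containing the mean has mass at least $1/e$. This is Grünbaum's inequality in the form of [19, Lemma 5.12].
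- **(F2)** If $-\log\pi$ is $\sigma^{-2}$-strongly convex, the covariance of $\pi$ is at most $\sigma^2I$ [20]. Applied to the exponential tilts of $\pi$, this gives $\mathbb E_\pi e^{\langle\theta,w-\mathbb E_\pi w\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$.
- **(F3)** For a compact set $C$ and a standard Gaussian vector $G$, we have $\log\mathbb E\exp\max_{\chi\in C}(\langle G,\chi\rangle-\frac12\|\chi\|^2)\le\mathbb E\max_{\chi\in C}\langle G,\chi\rangle$ [21].

The next four lemmas are proved in the appendices.

**Lemma 3.1.** If $\mathrm{dist}(0,(\mathcal G+\mathcal B)(v,y))\le\varepsilon/R$, then $(x_v,y)$ is an $\varepsilon$-KKT point and $c(x_v)\le0$.

**Lemma 3.2.** We have $E(v^0)\le\Delta_0$. If $\bar v^0\in V$ and $E(\bar v^0)\le\Delta$, then in Algorithm 2

$$
w^*=w^0+\chi+e\quad\text{for some }\chi\in\mathcal K\text{ and }\|e\|\le4L\sqrt{\Delta/\mu}.
$$

**Lemma 3.3.** If $\bar v^0\in V$ and $E(\bar v^0)\le\Delta$, then $-\log\pi_0$ is $\sigma^{-2}$-strongly convex and $\tau\,\mathrm{KL}(\nu\|\pi_0)\le N\Delta/4$.

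**Lemma 3.4.** In step $j$ of Algorithm 2, let $\hat v,\hat y$ be the incoming values and $\hat y^+$ the outgoing one. For every $y\in\mathrm{dom}\,h$,

$$
\Psi(\mathcal Av_j,y)-\Psi(\mathcal Av_j,y_j)\le\tfrac L2\|y-\hat y\|^2-\tfrac{L+\mu}2\|y-\hat y^+\|^2+\tfrac{L\alpha^2}2\|v_j-\hat v\|^2.
$$

#### 3.1.2 Iteration Complexity

We measure the state of Split by the nonnegative potential

$$
P=\tfrac\rho2\|\hat\xi-x^*\|^2+\tau\,\mathrm{KL}(\nu\|\pi).
$$

**Theorem 3.5 (Complexity of one splitting step).** Let $\ell$ be continuous and $\gamma$-strongly convex on $V$, with $\gamma>0$. Suppose that $0<\omega\le1$, that $3\omega^2s^2\le\rho\tau$, that $P<\infty$, and that $-\log\pi$ is $\sigma^{-2}$-strongly convex.

Then Split stops after a finite number $n_g$ of proximal calls, and the new density has the same convexity property. The output $(v,v')$ and the new potential $P^+$ satisfy

$$
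\ell(v)-\ell(v^*)-\omega\langle w^*,x_v-x^*\rangle+\frac\gamma2\|v'-v^*\|^2+\frac\tau6n_g\le P-P^++\tau\kappa. \tag{3.2}
$$

*Proof.* Each $M_i(v,\cdot)$ is a minimum of finitely many affine functions. Hence $-\log\pi^{(i)}$ is $\sigma^{-2}$-strongly convex, and all integrals below are finite and may be differentiated under the integral sign. The minimum defining $Z_i$ is attained, because $V$ is compact and the objective tends to infinity uniformly as $a\downarrow0$.

*Step 1: the first value.* We have

$$
M_1(v(w_1),w)=\frac\omega\tau\langle w-w_1,\xi_1-x_{v(w_1)}\rangle,\qquad\|\xi_1-x_{v(w_1)}\|\le2\Lambda.
$$

Taking $a=(1+2\Lambda\sigma/\tau)^{-1}$ and using (F2) gives $\log Z_1\le\log(1+2\Lambda\sigma/\tau)+\frac12\le\kappa-\frac12$.

*Step 2: every further call gives a central cut.* Suppose $a_i<1$. As a function of $v$, the logarithm of the objective is $a_i\ell(v)/\tau$ plus a smooth convex function of $x_v$. At the minimizer, the gradient of the latter is $-a_i\omega w_{i+1}/\tau$. Optimality in $v$ and in $a$ therefore gives

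$$
v^{(i)}=v(w_{i+1}),\qquad\mathbb E_{\pi^{(i)}}M_i(v^{(i)},w)=1/a_i. \tag{3.3}
$$

Consider the log-concave function

$$
(w,t)\mapsto e^{a_it}\,\pi(w)\,\mathbf 1\{t\le M_i(v^{(i)},w)\}.
$$

Its integral is $Z_i$, and its normalized $w$-marginal is $\pi^{(i)}$. Given $w$, the mean of $t$ is $M_i(v^{(i)},w)-1/a_i$. By (3.3), its centroid is $(w_{i+1},0)$.

The affine function $Y(w)=[\Phi(\xi_{i+1},v^{(i)};w)-d(w_{i+1})]/\tau$ vanishes at $w_{i+1}$, again by (3.3). By (F1), the halfspace $\{t\le Y(w)\}$ has mass at most $(1-1/e)Z_i$. Since $M_{i+1}(v^{(i)},\cdot)\le\min\{M_i(v^{(i)},\cdot),Y\}$, we get

$$
Z_{i+1}\le\frac1{a_i}\int e^{a_i\min\{M_i(v^{(i)},w),Y(w)\}}\pi(w)\,dw\le(1-1/e)Z_i\le e^{-1/3}Z_i.
$$

The function $d$ is bounded above by $\Phi(x^0,v^0;\cdot)$, which is constant. Also $M_i\ge(d-\sup d)/\tau$. Thus $Z_i\ge\mathbb E_\pi e^{(d-\sup d)/\tau}>0$ for all $i$, so the loop stops, and

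$$
\log Z_{n_g}\le\kappa-n_g/3. \tag{3.4}
$$

*Step 3: comparison with $\nu$.* Let $M=M_{n_g}(v,\cdot)$. The new density is $\pi^+=e^M\pi/Z_{n_g}$, so

$$
\mathbb E_\nu M=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu\|\pi^+)+\log Z_{n_g}. \tag{3.5}
$$

Write $w=w^*+sG$ with $G$ standard Gaussian. Let $e_i$ be a unit vector parallel to $\xi_i-\hat\xi$. Then

$$
\frac\rho2\|\xi_i-\hat\xi\|^2+\omega s\langle G,\xi_i-\hat\xi\rangle\ge-\frac{\omega^2s^2}{2\rho}\langle G,e_i\rangle^2\ge-\frac\tau6\sum_{l\le n_g}\langle G,e_l\rangle^2.
$$

By (3.1), $g(\xi_i)+\langle w^*,\xi_i\rangle\ge g(x^*)+\langle w^*,x^*\rangle$. The remaining random term $\omega s\langle G,\hat\xi-x_v\rangle$ of $\Phi$ does not depend on $i$ and has mean zero. Therefore

$$
\mathbb E_\nu\min_i\Phi(\xi_i,v;w)\ge\omega g(x^*)+\ell(v)-\omega\langle w^*,x_v-x^*\rangle-\tau n_g/6.
$$

For the index $l$ chosen at termination, the new center $\hat\xi^+$ and $v'$ minimize $\Phi(\cdot,\cdot;w_l)$. Strong convexity gives

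$$
d(w_l)\le\omega g(x^*)+\ell(v^*)+\tfrac\rho2\|\hat\xi-x^*\|^2-\tfrac\rho2\|\hat\xi^+-x^*\|^2-\tfrac\gamma2\|v'-v^*\|^2. \tag{3.6}
$$

The difference of the last two displays bounds $\tau\mathbb E_\nu M$ from below. Combining this with (3.4) and (3.5) proves (3.2). ∎

**Theorem 3.6 (Complexity of each stage).** If $\bar v^0\in V$ and $E(\bar v^0)\le\Delta$, then Algorithm 2 returns a point of $V$ with $E\le\Delta/2$. It makes at most $144NTb\kappa$ proximal calls to $g$, and $\mathcal O(NT+\mathfrak l/\mu)$ other calls.

*Proof.* All $v$-iterates are convex combinations of points of $V$. By (2.1) and (2.2), $3(\omega_j/b)^2s^2\le\rho\tau$. Together with Lemma 3.3, this shows that Theorem 3.5 applies to every call of Split, with $\gamma=\rho/b$.

Fix $k$ and $j$. Let $\bar P=P+\frac\rho2\|\hat v-v^*\|^2$, and mark values after step $j$ by $+$. Let $n_{kj}$ count the proximal calls to $g$ in this step. Summing (3.2) over the $b$ calls and using convexity gives

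$$
\omega_j\big[\psi_j(v_j)-\psi_j(v^*)-\langle w^*,x_{v_j}-x^*\rangle\big]+\frac\rho2\|v_j-\hat v\|^2+\frac\tau6n_{kj}\le\bar P-\bar P^++b\tau\kappa. \tag{3.7}
$$

Up to an additive constant, $\alpha\psi_j(v)$ is obtained from $\Psi(\mathcal Av,y_j)$ by linearizing $Q(\cdot,y_j)$ and $c$ at $\underline v$. Since $H$ is nondecreasing, this model is a lower bound. Its error is at most $\frac12(L+RL_c)\alpha^2\|v-\hat v\|^2\le L\alpha^2\|v-\hat v\|^2$. Lemma 3.4 and $\Psi(\mathcal Av^*,y_j)\le\phi(\mathcal Av^*)$ then give, for every $y\in\mathrm{dom}\,h$,

$$
\frac{\Psi(\mathcal Av_j,y)-\phi(\mathcal Av^*)}\alpha\le\psi_j(v_j)-\psi_j(v^*)+\frac{3L\alpha}2\|v_j-\hat v\|^2+\frac{L\|y-\hat y\|^2-(L+\mu)\|y-\hat y^+\|^2}{2\alpha}.
$$

Take $y=y(\bar v^k)$, multiply by $\omega_j$, add (3.7), and sum over $j$. We use three observations:

- The terms in $\|v_j-\hat v\|^2$ can be dropped, because $3L\alpha\omega_j\le\rho$.
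- The terms in $y$ telescope, because $L\omega_{j+1}=(L+\mu)\omega_j$.
- Convexity gives $\phi(\bar v^k)\le\sum_j\omega_j\Psi(\mathcal Av_j,y)$.

Writing $\bar P_k$ for the value of $\bar P$ after iteration $k$, we obtain

$$
\frac{E(\bar v^k)-E(\mathcal Av^*)}\alpha+\frac\tau6\sum_jn_{kj}\le\bar P_{k-1}-\bar P_k+Tb\tau\kappa+\frac{L\omega_1\Lambda^2}{2\alpha}.
$$

Since $E(\mathcal Av^*)\le(1-\alpha)E(\bar v^{k-1})$, the first term is at least $(N+k)E(\bar v^k)-(N+k-1)E(\bar v^{k-1})$. Summing over $k$ yields

$$
4NE(\bar v^{3N})+\frac\tau6\sum_{k,j}n_{kj}\le N\Delta+\rho\|\bar v^0-v^*\|^2+\tau\,\mathrm{KL}(\nu\|\pi_0)+3NTb\tau\kappa+6N^2L\omega_1\Lambda^2.
$$

Each of the last four terms is at most $N\Delta/4$. For the first, use (3.1) and $N^2\ge49\mu/\lambda$. For the others, use Lemma 3.3, (2.2) and (2.1), in that order. Hence $E(\bar v^{3N})\le\Delta/2$ and $\sum n_{kj}\le12N\Delta/\tau=144NTb\kappa$.

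Each step $(k,j)$ makes $\mathcal O(1)$ other calls, and Ascent makes $\mathcal O(\mathfrak l/\mu)$. ∎

We can now prove the main result.

**Theorem 3.7 (Total complexity).** Let Assumptions 1–3 hold and $0<\varepsilon\le\mu\le1$. Algorithm 1 returns an $\varepsilon$-KKT point $(x,y)$ of (1.1) with $c(x)\le0$. It makes

$$
\mathcal O\Big(\frac{\mathfrak l^3}{\sqrt{\mu\varepsilon}}\Big)\quad\text{calls to }\nabla_xF,\ \nabla_yF,\ (c,J_c),\ (p,J_p)\text{ and the proximal map of }h,
$$

and

$$
\mathcal O\Big(\Big[\frac1{\sqrt{\mu\varepsilon}}+\min\{q,\varepsilon^{-2/3}\}\Big]\mathfrak l^5\Big)\quad\text{calls to the proximal map of }g.
$$

*Proof.* In round $t$, let $y^*=y(v^*)$. By Lemma 3.2 and Theorem 3.6, $E(v^t)\le\Delta\le\lambda^3\delta^2/(9L^2)$. Thus

$$
\|v^t-v^*\|\le\sqrt{2\Delta/\lambda}\le\delta,\qquad\|y^t-y^*\|\le\sqrt\Delta+(L/\mu)\sqrt{2\Delta/\lambda}\le\delta.
$$

The operator $\mathcal G_\lambda+\mathcal B$ belongs to a saddle function on a compact domain. That function is $\lambda$-strongly convex in $v$ and, by Assumption 3, $\mu$-strongly concave in $y$. Let $X^\dagger=(v^\dagger,y^\dagger)$ be the zero of the operator. Since $(0,\mu(y^\circ-y^*))\in(\mathcal G_\lambda+\mathcal B)(v^*,y^*)$, strong monotonicity gives

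$$
\lambda\|v^*-v^\dagger\|^2+2\mu\|y^*-y^\dagger\|^2\le\mu\|y^\circ-y^\dagger\|\,\|y^*-y^\dagger\|.
$$

It follows that $\|y^t-y^\dagger\|\le\frac12\|y^{t-1}-y^\dagger\|+\delta$, so $\|y^t-y^\dagger\|\le3\delta$ for $t\ge\bar t-1$. In the last round, the same display gives $\|v^*-v^\dagger\|\le3\delta/\sqrt\lambda$. Therefore $\|X-X^\dagger\|\le5\delta/\sqrt\lambda$.

The resolvent is nonexpansive, so $\|X^+-X^\dagger\|\le2\|X-X^\dagger\|$. The vector

$$
L'(X-X^+)+\mathcal G_\lambda(X^+)-\mathcal G_\lambda(X)\in(\mathcal G_\lambda+\mathcal B)(X^+)
$$

thus has norm at most $6L'\|X-X^\dagger\|\le10\lambda$. Removing the regularizer changes it by at most $2R\lambda$. Since $10\lambda+2R\lambda\le4R\lambda=\varepsilon/R$, Lemma 3.1 applies to $X^+$.

There are $\mathcal O(\mathfrak l^2)$ stages. In each, $N=\mathcal O(\sqrt{\mu/\varepsilon})$, $T=\mathcal O(\mathfrak l/\mu)$ and $\kappa=\mathcal O(\mathfrak l)$. Moreover,

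$$
NTb\le13NT+\min\big\{q,(NT)^{2/3}(24\beta\mu\log(2q))^{1/3}\big\}=\mathcal O\Big(\frac{\mathfrak l}{\sqrt{\mu\varepsilon}}+\min\{q,\mathfrak l^{4/3}\varepsilon^{-2/3}\}\Big).
$$

The counts follow from Theorem 3.6 and $1/\mu\le(\mu\varepsilon)^{-1/2}$. ∎

**Remark 1 (A variant without integrals or values of $g$).** Replace $\pi$ by a vector $\hat w$, initially $w^0$, and put $\theta=\tau/s^2$. Replace Split by the ADMM-type step

$$
\begin{gathered}
v=v'=\arg\min_{v\in V}\Big\{\ell(v)-\omega\langle\hat w,x_v\rangle+\frac{\omega^2}{2\theta}\|x_v-\hat\xi\|^2\Big\},\qquad\tilde w=\hat w+\frac\omega\theta(\hat\xi-x_v),\\
\hat\xi^+=\xi(\tilde w),\qquad\hat w^+=\hat w+\frac\omega\theta(\hat\xi^+-x_v).
\end{gathered}
$$

Then $v=v(\tilde w)$, so (3.6) holds at $\tilde w$. Since $\theta\|\tilde w-\hat w^+\|^2\le\rho\|\hat\xi^+-\hat\xi\|^2$, we also have

$$
\begin{aligned}
d(\tilde w)-\Phi(\hat\xi^+,v;w^*)&=\theta\langle\tilde w-w^*,\hat w^+-\hat w\rangle\\
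&\ge\tfrac\theta2\|\hat w^+-w^*\|^2-\tfrac\theta2\|\hat w-w^*\|^2-\tfrac\rho2\|\hat\xi^+-\hat\xi\|^2.
\end{aligned}
$$

With (3.1), this gives (3.2) without the terms $\tau n_g/6$ and $\tau\kappa$, and with $\frac\theta2\|\hat w-w^*\|^2$ in place of $\tau\,\mathrm{KL}$. By Lemma 3.2, that quantity is initially at most $(32+\beta\mu)N\Delta/b^2$. Choosing $b=\lceil2\sqrt{32+\beta\mu}\rceil$ makes it at most $N\Delta/4$, so each stage still halves $\Delta$. This variant keeps the first bound of Theorem 3.7 and uses $\tilde{\mathcal O}(\varepsilon^{-1})$ proximal calls to $g$.

As in [1], approximate KKT points are also nearly optimal.

**Theorem 3.8.** Under Assumptions 1–2, every $\varepsilon$-KKT point $(x,y)$ satisfies $\zeta(x)\le\zeta^*+5\Lambda^2\varepsilon$. In particular, the output of Algorithm 1 is primal $5\Lambda^2\varepsilon$-optimal.

*Proof.* Let $x'$ and $y'$ be feasible. Convexity of $S(\cdot,y)+z^\top c$, concavity of $S(x,\cdot)-u^\top p$ and Definition 1.1 give

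$$
S(x,y')\le S(x,y)+(1+\Lambda)\varepsilon\le S(x',y)+2(1+\Lambda)\varepsilon.
$$

With $\theta=\varepsilon/(\varepsilon+p_{\rm feas})\le\Lambda\varepsilon$, the point $(1-\theta)y+\theta y_{\rm feas}$ is feasible. By concavity, $S(x',y)\le\zeta(x')+\Lambda^2\varepsilon$. Now maximize over $y'$ and minimize over $x'$. For the last claim, $c(x)\le0$ implies $\zeta(x)\ge\zeta^*$. ∎

#### 3.1.3 Lower Complexity Bounds

The first instance below is a chain of the kind used in [10]. The second hides a chain inside the proximal oracle.

**Theorem 3.9.** Fix $\Lambda\ge7$, $q\ge1$ and $0<\varepsilon\le\mu\le1$. Suppose a deterministic method finds an $\varepsilon$-KKT point of every instance with these parameters, using a number of calls bounded independently of $n$ and $m$. Then in the worst case it makes

1. at least $(\mu\varepsilon)^{-1/2}/500-2$ calls to each of $\nabla_xF$ and $\nabla_yF$;
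2. at least $\min\{q,\varepsilon^{-2/3}\}/164-1$ proximal calls to $g$.

*Proof.* Both instances satisfy the assumptions with $\Lambda=7$ and have $\zeta^*=0$. By Theorem 3.8, the output must satisfy $\zeta(x)\le245\varepsilon$.

*Part 1.* Let $k=\lfloor(\mu\varepsilon)^{-1/2}/500\rfloor$; we may assume $k\ge2$. Put $a=k^{-1/2}$. For orthonormal families $e_1,\dots,e_k$ and $e'_1,\dots,e'_k$, with $e_0=0$, define

$$
A=\sum_{i=1}^ke'_i(e_i-e_{i-1})^\top,\qquad F(x,y)=\langle y,Ax-ae'_1\rangle-\frac\mu2\|y\|^2.
$$

Let $g,h$ be indicators of unit balls, and let all constraint functions equal $-1$. The unit vector $a\sum_ie_i$ solves $Ax=ae_1'$, so $\zeta^*=0$.

The adversary fixes the vectors in the order $e'_1,e_1,e'_2,e_2,\dots$, with $e'_1$ fixed at the start. At a call to $\nabla_xF$, it fixes the next vector if that vector is unprimed. At a call to $\nabla_yF$, it does so if the vector is primed. Each new vector is orthogonal to the earlier vectors of its family and to all queries so far in its space, including the current one. This is possible in sufficiently large dimension. Every answer then depends only on vectors already fixed.

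If either gradient is called at most $k-2$ times, then $e_k$ is still free at termination. Complete the families by the same rule, with $e_k$ also orthogonal to the output $x$. The $k$ coordinates of $Ax-ae'_1$ then sum to $-a$, so its norm is at least $1/k$. Hence

$$
\zeta(x)\ge\min\Big\{\frac1{2\mu k^2},\frac1{2k}\Big\}\ge250\varepsilon,
$$

a contradiction.

*Part 2.* Suppose at most $K$ proximal calls to $g$ are made. Put $k=2K+1$ and $a=k^{-1/2}$. If $8k>q$, the claim holds, so assume $8k\le q$.

For orthonormal $e_{-k},\dots,e_k\in\mathbb R^{4k}$, define an orthogonal matrix $B$ by $Be_i=e_{i+1}$ for $i<k$ and $Be_k=-e_{-k}$, with $B=I$ on the orthogonal complement. Let $x=(\xi,\xi',t)$, and let $g$ be the indicator of

$$
\{\|\xi\|\le1,\ \xi'=B\xi,\ 0\le t\le2\}.
$$

Take $F=t-\frac\mu2y^2$, let $h$ be the indicator of $[-1,1]$, and let $p\equiv-1$. Impose the $8k$ constraints

$$
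\pm(\xi-\xi'-ae_0)_i-t\le0,\qquad1\le i\le4k,
$$

and let any remaining constraint functions equal $-1$. The point $(0,0,2)$ has Slater margin at least one. The vector $\xi=\frac a2(\sum_{i\ge0}e_i-\sum_{i<0}e_i)$ lies in the unit ball and solves $\xi-B\xi=ae_0$. Thus $\zeta^*=0$.

Only $g$ depends on vectors other than $e_0$. The first block of its proximal map is the projection of $(\xi+B^\top\xi')/2$ onto the unit ball. A proximal call can therefore be answered with two products by $B$ or $B^\top$.

At the $j$-th product, fix $e_{\pm j}$ orthogonal to the previously fixed vectors and to all vectors multiplied so far, including the current one. The product then depends only on fixed vectors. At termination, fix the remaining vectors in the same way, and also orthogonal to the output $\xi$. These include $e_{\pm k}$. Each choice involves at most $3k<4k$ orthogonality conditions, so it is possible.

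The inner products of $\xi-B\xi-ae_0$ with $e_{-k+1},\dots,e_k$ sum to $-a$. The output lies in $\mathrm{dom}\,g$, and $\zeta(x)=t$. Hence

$$
\frac1{3k^{3/2}}\le\frac a{\sqrt{2k}\sqrt{4k}}\le\|\xi-B\xi-ae_0\|_\infty\le t+\varepsilon\le246\varepsilon.
$$

This gives $k\ge\varepsilon^{-2/3}/82$, as required. ∎

Theorems 3.7 and 3.9 together prove (1.2). Part 2 uses the fact that $\Lambda$ bounds the individual gradients $\nabla c_i$, as it does in Theorem 3.7. We do not claim this lower bound when the spectral norm of $J_c$ is bounded independently of $q$.

### 3.2 Convex Concave Case

The usual perturbation removes Assumption 3. The resulting bound improves the dual count $\tilde{\mathcal O}(\varepsilon^{-3/2})$ of [1]. Its order in $\varepsilon$ is already available from [2], and we record it as the endpoint $\mu\asymp\varepsilon$ of (1.2).

**Theorem 3.10.** Under Assumptions 1–2 and for $0<\varepsilon\le1$, an $\varepsilon$-KKT point with $c(x)\le0$ can be found with $\tilde{\mathcal O}(\varepsilon^{-1})$ primal and dual calls.

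*Proof.* Put $\mu=\varepsilon/(2\Lambda)$ and subtract $\frac\mu2\|y-y^0\|^2$ from $F$. The new problem satisfies Assumptions 1–3 with bound $2\Lambda$. Apply Theorem 3.7 with accuracy $\mu$. Removing the perturbation changes only the stationarity residual in $y$, by at most $\mu\Lambda=\varepsilon/2$. ∎

## 4 Concluding Remarks

Under Slater's condition, functional constraints change the gradient complexity of convex strongly-concave minimax problems by at most logarithmic factors. Their only polynomial cost in our oracle model is an additive $\min\{q,\varepsilon^{-2/3}\}$ proximal calls. It remains open whether the logarithms can be removed, and whether the optimal proximal count can be attained with inexpensive arithmetic per call.

## Appendix A. Bounds on the Multipliers

### A.1 Proof of Lemma 3.1

Write $v=(x,u)$, and take $(e_x,e_u,e_y)\in(\mathcal G+\mathcal B)(v,y)$ of norm at most $\varepsilon/R$. Put $z=\nabla H(c(x))$ and $z_0=R-\|z\|_1$. Then $c_i(x)=\beta^{-1}\log(z_i/z_0)$, so

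$$
-\langle z,c(x)\rangle\le\frac R\beta\sum_{i=1}^q\frac{z_i}R\log\frac R{z_i}\le\frac{R\log(q+1)}\beta=\varepsilon.
$$

The vector $e_x$ is a subgradient of $S(\cdot,y)+z^\top c$ at $x$. Comparing with $x_{\rm feas}$ gives

$$
c_{\rm feas}\|z\|_1\le\Lambda+\Lambda\|e_x\|-\langle z,c(x)\rangle\le3\Lambda.
$$

Thus $\|z\|_1\le R/2$, and so $z_i\le z_0$ for all $i$. It follows that $c(x)\le0$ and $\sum_i|z_ic_i(x)|\le\varepsilon$.

Next, $p(y)+e_u\in N_U(u)$. Testing against $0\in U$ gives $-\langle u,p(y)\rangle\le R\|e_u\|\le\varepsilon$. The vector $e_y$ is a subgradient of $-S(x,\cdot)+u^\top p$ at $y$, so comparing with $y_{\rm feas}$ gives $\|u\|_1\le R/2$ in the same way.

The ball constraint in $U$ is therefore inactive. Hence $p(y)+e_u\le0$, with equality on the support of $u$. This gives $\|[p(y)]_+\|\le\varepsilon$ and $\sum_i|u_ip_i(y)|\le\|u\|\|e_u\|\le\varepsilon$. The vectors $e_x$ and $-e_y$ certify the two stationarity conditions. ∎

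### A.2 Proof of Lemma 3.2

Write $\phi(v)=f(v)+H(c(x))$, where $f(v)=\max_y\{Q(v,y)-h(y)\}$. The gradient $\nabla f(v)=\nabla_vQ(v,y(v))$ is $2L^2/\mu$-Lipschitz.

Using $y_{\rm feas}$ in the maximum defining $f(x^0,u^*)$ gives $f(v^0)-f(x^0,u^*)\le\Lambda+\Lambda^2/2$. Smoothness in $x$ gives $E(x^0,u^*)\le\frac12(2L^2/\mu+L')\Lambda^2$. Adding these proves $E(v^0)\le\Delta_0$.

Let $z^*=\nabla H(c(x^*))$, and split $E=E_1+E_2$ with

$$
E_2(v)=H(c(x))-H(c(x^*))-\langle z^*,c(x)-c(x^*)\rangle\ge0.
$$

Up to a constant, $E_1(v)=f(v)+\langle z^*,c(x)\rangle-\langle w^*,x\rangle$. This function is convex, and it has the same value and gradient as $E$ at $v^*$. Hence $E_1\ge0$ on $\mathbb R^n\times U$, and both $E_1(\bar v^0)$ and $E_2(\bar v^0)$ are at most $\Delta$.

The function $E_1$ is $3L^2/\mu$-smooth in $x$. Since it stays nonnegative after a gradient step in $x$,

$$
\|\nabla_xE_1(\bar v^0)\|^2\le6L^2\Delta/\mu.
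$$

The same descent argument for $H-\langle z^*,\cdot\rangle$, in the $\ell_\infty$ norm, gives $\|z^*-\nabla H(c(\bar x))\|_1^2\le2R\beta\Delta$. Finally,

$$
w^*-w^0=J_c(\bar x)^\top\big[z^*-\nabla H(c(\bar x))\big]+\big[\nabla_xf(\bar v^0)-\nabla_xQ(\bar v^0,\bar y)\big]-\nabla_xE_1(\bar v^0).
$$

The first term lies in $\mathcal K$. The other two have total norm at most $L\sqrt\Delta+L\sqrt{6\Delta/\mu}\le4L\sqrt{\Delta/\mu}$. ∎

### A.3 Proof of Lemma 3.3

Let $\tilde\pi$ be the unnormalized function defining $\pi_0$. It is a weighted form of the Gaussian normalized maximum likelihood density, whose relation to the Wills functional is studied in [22].

The quadratic form

$$
\frac{\|w-\chi\|^2}{s^2}+\frac{\|\chi\|^2}{r_K^2}-\frac{\|w\|^2}{\sigma^2}
$$

is nonnegative by the Cauchy–Schwarz inequality, hence jointly convex in $(w,\chi)$. Its minimum over $\chi\in\mathcal K$ is therefore convex in $w$. After translation by $w^0$, this proves the first claim.

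The set $\mathcal K$ is the convex hull of $2q$ vectors of norm at most $r_K$. With $e$ as in Lemma 3.2, we have $\tilde\pi(w)\ge\exp(-\frac12)\varphi(w-w^*+e)$. Thus

$$
\mathrm{KL}(\nu\|\pi_0)\le\frac{\|e\|^2}{2s^2}+\frac12+\log W,\qquad W=\int\max_{\chi\in\mathcal K}\varphi(w-\chi)\,dw.
$$

We bound $W$ in two ways. First, $\mathcal K$ lies in a cube of side $2r_K$ and dimension at most $q$. For the cube the integral factors, which gives

$$
\log W\le q\log\Big(1+\frac{2r_K}{\sqrt{2\pi}\,s}\Big)\le q\kappa.
$$

Second, $W=\mathbb E\exp\max_{\chi\in\mathcal K/s}(\langle G,\chi\rangle-\frac12\|\chi\|^2)$. By (F3), $\log W\le(r_K/s)\sqrt{2\log(2q)}$. From (2.2), $(r_K/s)^2\le12\beta\mu NT\kappa/b$, so

$$
\log W\le\sqrt{24\beta\mu\log(2q)\,NT\kappa/b}.
$$

By the choice of $b$, one of these two bounds is at most $NTb\kappa$. Since $b\ge12$,

$$
\tau\,\mathrm{KL}(\nu\|\pi_0)\le\frac{16N\Delta}{b^2}+\frac32\tau NTb\kappa\le\frac{N\Delta}9+\frac{N\Delta}8\le\frac{N\Delta}4.\qquad∎
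$$

## Appendix B. The Extragradient Step

### B.1 Proof of Lemma 3.4

Put $G_0=\nabla_yQ(\underline v,\hat y)$ and $G_1=\nabla_yQ(\mathcal Av_j,y_j)$. Strong convexity of the subproblems in (a) and (d) gives

$$
\begin{aligned}
\langle G_0,\hat y^+-y_j\rangle+h(y_j)-h(\hat y^+)&\le\tfrac L2\big(\|\hat y^+-\hat y\|^2-\|\hat y^+-y_j\|^2-\|y_j-\hat y\|^2\big),\\
\langle G_1,y-\hat y^+\rangle+h(\hat y^+)-h(y)&\le\tfrac\mu2\|y-y_j\|^2+\tfrac L2\|y-\hat y\|^2-\tfrac{L+\mu}2\|y-\hat y^+\|^2-\tfrac L2\|\hat y^+-\hat y\|^2.
\end{aligned}
$$

Lipschitz continuity of $\nabla Q$ and Young's inequality give

$$
\langle G_1-G_0,\hat y^+-y_j\rangle\le\tfrac L2\big(\|\hat y^+-y_j\|^2+\|y_j-\hat y\|^2+\alpha^2\|v_j-\hat v\|^2\big).
$$

Add the three inequalities. The claim follows from strong concavity:

$$
\Psi(\mathcal Av_j,y)-\Psi(\mathcal Av_j,y_j)\le\langle G_1,y-y_j\rangle+h(y_j)-h(y)-\tfrac\mu2\|y-y_j\|^2.\qquad∎
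$$

## References

[1] Y. Xu and X. Ying, *First-order methods for solving convex (strongly) concave minimax problems with functional constraints*, arXiv:2606.19050, 2026.

[2] Z. Lu and S. Mei, *Primal-dual extrapolation methods for monotone inclusions under local Lipschitz continuity*, arXiv:2206.00973, 2022.

[3] D. Boob, Q. Deng and M. Khalafi, *First-order methods for stochastic variational inequality problems with function constraints*, arXiv:2304.04778, 2023.

[4] Y. Wu, Q. Luo and Y. Ouyang, *Parameter-free first-order method for constrained variational inequalities*, arXiv:2611.00229, 2026.

[5] T. Lin, C. Jin and M. I. Jordan, *Near-optimal algorithms for minimax optimization*, COLT, 2020.

[6] D. Kovalev and A. Gasnikov, *The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization*, NeurIPS, 2022.

[7] S. Ke, S. Mei and J. Zhang, *Efficient parameter-free first-order methods for nonsmooth composite minimax optimization*, arXiv:2609.25752, 2026.

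[8] Y. Xu, *First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems*, SIAM J. Optim., 32 (2022).

[9] Z. Zhang and G. Lan, *Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization*, arXiv:2210.05807, 2022.

[10] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021).

[11] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria*, COLT, 2025.

[12] I. Karmarkar, L. O'Carroll and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347, 2026.

[13] D. Martínez-Rubio and C. Guzmán, *Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates*, arXiv:2609.20701, 2026.

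[14] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910, 2026.

[15] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005).

[16] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[17] G. Lan, *Gradient sliding for composite optimization*, Math. Program., 159 (2016).

[18] M. B. Cohen, A. Sidford and K. Tian, *Relative Lipschitzness in extragradient methods and a direct recipe for acceleration*, ITCS, 2021.

[19] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007).

[20] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal., 22 (1976).

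[21] R. A. Vitale, *The Wills functional and Gaussian processes*, Ann. Probab., 24 (1996).

[22] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, arXiv:2303.07279, 2023.
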